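# Optimal restocking has no single-exponential dynamic program: the complexity of recourse in stochastic vehicle routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the recourse policy affects the complexity of the vehicle routing problem with stochastic demands. Under the detour-to-depot policy, and also under full re-optimization, the single-vehicle problem has a dynamic program of size $2^n\,\mathrm{poly}(n,Q)$, where $n$ is the number of customers and $Q$ the capacity. We prove that optimal restocking, which lies between these policies, has none. Every exact Bellman recursion for it has size at least $n^{n/2-o(n)}$, even with Poisson demands and $Q=3$. This bound is unconditional. We also show that pricing routes under optimal restocking is NP-hard on acyclic networks with identical Poisson demands, and strongly NP-hard with three demand distributions. Both cases are polynomial under the detour-to-depot policy. Finally, we show that re-optimization is PSPACE-complete with identical Poisson demands. All the constructions have independent demands and metric costs, and respect the expected capacity constraints.

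## 1 Introduction

In the vehicle routing problem with stochastic demands (VRPSD), the demand of a customer is learned when the vehicle arrives. Three recourse policies are standard. Under the *detour-to-depot* (DTD) policy, the vehicle follows a planned route and reloads only after running short. Under *optimal restocking* (OR), it follows a planned route but may also reload preventively. Under *re-optimization* (RE), it also chooses each next customer in light of the demands seen so far.

The step from DTD to OR looks small, since either policy evaluates a given route in polynomial time. Exact methods nevertheless react strongly to it. Parada et al. (2022) point out that labeling algorithms for OR must keep whole routes in memory, which confines them to short routes. Florio et al. (2023) report that general single-vehicle OR instances with 25 customers were out of reach. Under DTD, such instances can be solved by the recursion of Bellman (1962) and Held and Karp (1962). It is natural to ask whether a better state space for OR remains to be found.

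This paper answers that question negatively and makes three contributions. First, we prove that every exact Bellman recursion for OR has factorial size, whatever its states are. For dynamic programming, OR is therefore harder than the more flexible RE policy. Second, we prove that OR pricing is NP-hard on acyclic networks, where repeated visits cannot occur. Unless P = NP, the pseudo-polynomial pricing algorithms for DTD thus have no counterpart for OR. Third, we prove that RE is PSPACE-complete. The following table summarizes the situation for Poisson demands.

| | DTD | OR | RE |
|---|---|---|---|
| Smallest Bellman recursion | $O(n^22^n)$ | $\ge n^{n/2-o(n)}$ (Theorem 1) | $O(Qn^22^n)$ |
| Acyclic pricing, integer means | polynomial | NP-hard (Theorem 3) | polynomial |
| Single-vehicle problem | in NP | in NP | PSPACE-complete (Theorem 4) |

Section 2 reviews earlier work and Section 3 states the model. Sections 4, 5 and 6 treat dynamic programming, pricing and re-optimization. Section 7 concludes.

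## 2 Related literature

The OR policy and its Bellman equation are due to Yee and Golden (1980). Re-optimization was formulated as a Markov decision process by Dror et al. (1989), and we use the version of Secomandi and Margot (2009). The worst-case cost differences between policies are studied by Bertazzi and Secomandi (2020) and Zhao and Xiao (2026). Our subject is the cost of computing them.

Branch-and-price methods for DTD rely on the observation of Christiansen and Lysgaard (2007) that, for Poisson demands, a partial route affects later failures only through its total expected demand. The labels used for OR by Florio et al. (2020, 2023) instead carry a whole cost-to-go function. Among branch-and-cut methods, Parada et al. (2022) disaggregate the DTD recourse under a monotonicity property, which they prove for Poisson demands. Legault et al. (2025) extend the approach to OR through superadditivity. All our Poisson routes have this monotonicity property.

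The closest hardness results are those of Fukasawa and Gunter (2023) and Ota and Fukasawa (2025). They show that pricing non-elementary routes is strongly NP-hard when demands are described by scenarios. That difficulty is already present under DTD. In our instances the demands are independent, DTD pricing is easy, and the difficulty is caused by the policy alone. For RE, we know of no earlier lower bound beyond NP-hardness. Section 6 follows the idea of games against nature (Papadimitriou, 1985).

Lower bounds for dynamic programs go back to Jerrum and Snir (1982). Recursions that may also multiply by positive constants, as stochastic ones must, are studied by Hrubeš and Yehudayoff (2021) and Hertrich and Stargalla (2026). The principle that neighborly polytopes force large recursions appears in the former paper, and Proposition 3 is a local version of it. The new step is to find a neighborly family of factorial size in the VRPSD. No result below uses the exponential time hypothesis, whose refutation has been announced (see Kundu et al., 2026).

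## 3 Mathematical formulation

This section defines the policies and the computational problems, and records two basic facts.

There are $n$ customers and a depot $0$. The travel costs $c_{ij}\ge 0$ are *metric*: they are symmetric and satisfy the triangle inequality. The capacity $Q$ is an integer, and the demands $\xi_i$ are independent nonnegative integer random variables. For an integer $y\le Q$, let
$$\Psi(y)=\max\{0,\lceil -y/Q\rceil\},\qquad [y]=y+Q\Psi(y).$$
A vehicle with residual capacity $q$ that meets a demand $s$ makes $\Psi(q-s)\le s$ round trips to the depot, called failures, and leaves with residual capacity $[q-s]$. A failure at $i$ and a preventive restock between $i$ and $j$ cost, respectively,
$$f_i=2c_{0i},\qquad p_{ij}=c_{0i}+c_{0j}-c_{ij}.$$
The map $c\mapsto(f,p)$ is a linear bijection, and we often specify costs in these coordinates.

Along a given route we index by position, with $p_t$ belonging to the edge from position $t$ to position $t+1$. The planned length is $\sum_t f_t-\sum_t p_t$. The OR recourse cost is $H_0(Q)$, where $V_n=0$ and
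$$H_t(q)=\mathbb E\big[f_{t+1}\Psi(q-\xi_{t+1})+V_{t+1}([q-\xi_{t+1}])\big],\qquad V_t(q)=\min\{H_t(q),\,p_t+H_t(Q)\}.\tag{1}$$
DTD always takes the first term of the minimum. Under RE, after fully serving a customer, the vehicle selects any unvisited customer and travels there directly or through the depot.

The *single-vehicle problem* is to serve all customers at minimum expected cost. In every instance below, the expected demand of a route is at most $Q$.

**Definition 1.** A *Bellman recursion* has a finite ordered set of states, the first of which is the root. Each state $s$ has a finite nonempty set of actions. An action $a$ has a linear form $\ell_a(c)$ and weights $w_{as'}\ge0$ on later states $s'$. The values are
$$J_s(c)=\min_a\Big\{\ell_a(c)+\sum_{s'}w_{as'}J_{s'}(c)\Big\}.$$
The *size* is the total number of actions. The recursion is *exact* if its root value is the optimal cost of the single-vehicle problem for every metric $c$.

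The states, forms and weights may depend arbitrarily on $Q$ and on the demand distributions. The definition covers every acyclic Markov decision process with costs linear in $c$.

**Definition 2.** In the *acyclic pricing problem*, we are given an acyclic network on the customers, a set of allowed depot arcs, and a price for each customer. We seek a route of this network, with expected demand at most $Q$, that minimizes its expected cost minus the prices of its customers.

Such networks arise when branching removes arcs. On them, elementary pricing and its usual relaxations coincide.

Poisson probabilities are irrational, so complexity statements refer to the following decision version. Given rationals $K$ and $\delta>0$, decide whether the optimum is at most $K$ or at least $K+\delta$, given that one of these holds. The capacity is written in unary and all other data in binary.

**Proposition 1.** *DTD and RE have exact Bellman recursions of sizes $O(n^22^n)$ and $O(Qn^22^n)$. Acyclic pricing under DTD is polynomial for Poisson demands with positive integer means, and for any fixed number of explicitly listed demand distributions.*

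*Proof.* Under DTD, a state is the served set $S$ with the current customer $i$. Writing $\xi(S)$ for the demand of $S$, the move to $j$ costs
$$c_{ij}+f_j\,\mathbb E\big[\Psi(Q-\xi(S)-\xi_j)-\Psi(Q-\xi(S))\big].$$
Under RE, the state also contains $q$, and there are at most $2n$ actions per state. For pricing, replace $S$ by its total mean, or by the number of its customers with each distribution. ∎

Adding $q$ to the pricing state also solves the Poisson pricing problem under RE, where each arc is chosen adaptively.

**Proposition 2.** *Suppose that all demands are Poisson with mean 1, that $f_t=1$, and that $p_t\ge0$. Let $\gamma=1/(e\,Q!)$. For $0\le t<n$ and $0\le q<Q$,*
$$H_t(q)-H_t(q+1)\ge\gamma,\qquad H_t(0)-H_t(Q)\le 1-e^{-(n-t)}.$$

*Proof.* Assume inductively that $V_{t+1}$ is nonincreasing and that $V_{t+1}(0)-V_{t+1}(Q)\le 1-e^{-(n-t-1)}$. This holds for $V_n$. The function $U(y)=\Psi(y)+V_{t+1}([y])$ is then nonincreasing, and $U(y-Q)=U(y)+1$ for $y<Q$. Moreover $H_t(q)=\mathbb E\,U(q-\xi)$.

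The nonnegative differences $U(q-s)-U(q+1-s)$, for $s=1,\dots,Q$, sum to 1. Each of these values of $s$ has probability at least $\gamma$, which gives the first inequality. The second follows from
$$H_t(0)-H_t(Q)=1-e^{-1}+e^{-1}\big(V_{t+1}(0)-V_{t+1}(Q)\big).$$
Finally, $V_t$ is nonincreasing, $V_t(0)\le H_t(0)$ and $V_t(Q)=H_t(Q)$, so the induction continues. ∎

## 4 Dynamic programming under optimal restocking

This section proves the factorial lower bound. We first show that a recursion is large if many solutions are pairwise adjacent, in the sense that any two can be made the only optimal ones. We then construct such solutions.

### 4.1 Pairwise adjacent solutions

**Proposition 3.** *Let $v_1,\dots,v_R$, with $R\ge2$, be distinct linear forms, no three of which lie on a line. Suppose that for all $i\ne j$ there is a point $c^{ij}$ with $v_i(c^{ij})=v_j(c^{ij})$, near which the root value of a Bellman recursion equals $\min\{v_i,v_j\}$. Then the recursion has size at least $R$.*

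*Proof.* A strategy selects one action at each state. It defines a linear form $u_s$ at each state $s$, and $J_s$ is the minimum of these forms over all strategies. A strategy *reaches* $s$ if its actions lead from the root to $s$ through positive weights.

The root value equals $v_i$ on an open set, and there are finitely many strategies. Hence some strategy $\Pi_i$ has root form $v_i$. Denote its forms by $u^i_s$. If $\Pi_i$ selects $a$ at $s$, then
$$u^i_s-J_s\ \ge\ \sum_{s'}w_{as'}(u^i_{s'}-J_{s'})\ \ge\ 0 .$$
So whenever $\Pi_i$ is optimal at the root, it is optimal at every state it reaches.

Suppose that $\Pi_i$ and $\Pi_j$ both reach $s$. Then $u^i_s=u^j_s$ on the part of the hyperplane $v_i=v_j$ near $c^{ij}$. Therefore $u^i_s-u^j_s$ is a multiple of $v_i-v_j$.

Call $s$ *separating* if the forms $u^i_s$ of the strategies reaching it are not all equal. These forms are then pairwise distinct. Indeed, if $u^i_s=u^j_s\ne u^l_s$ with $i\neq j$, then $u^l_s-u^i_s$ is a nonzero multiple of both $v_l-v_i$ and $v_l-v_j$, which puts three forms on a line.

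The root is separating. Let $s_i$ be the last separating state reached by $\Pi_i$, and let $a_i$ be the action selected there. Suppose that $(s_i,a_i)=(s_j,a_j)$ with $i\ne j$. Both strategies reach every successor of this action, and none of these successors is separating. Hence $u^i_{s_i}=u^j_{s_i}$, a contradiction. The $R$ actions are therefore distinct. ∎

### 4.2 A threshold regime

Fix $n$ and let $Q=3$. For $\theta>0$, let $c^0$ be given by $f_i=1$ and $p_{ij}=\theta^{5/2}$. For small $\theta$, this point satisfies all triangle inequalities strictly. Let $\lambda_t$ be the mean of the Poisson demand at position $t$.

**Proposition 4.** *The following hold for every sufficiently small $\theta$.*

*(i) If the costs are close to $c^0$ and the means are close to $\theta$, the OR cost of every route is*
$$\sum_{t=1}^n(1+\alpha_t)f_t-\sum_{t=1}^{n-1}\omega_tp_t,\tag{2}$$
*where $\alpha_t$ and $\omega_t>0$ are smooth functions of $\lambda_1,\dots,\lambda_t$ only.*

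*(ii) When all means equal $\theta$, we have $\alpha_1<\dots<\alpha_n$.*

*(iii) When all means equal $\theta$, we have $\partial\log\omega_t/\partial\lambda_j=D_tE_j$ for $j<t$. The numbers $D_t$ are distinct, and the numbers $E_j$ are distinct and nonzero.*

*Proof.* Take costs $c^0$ and means $\theta$. For $q\le1$, we have $H_t(q)\ge\mathbb P(\xi\ge2)\ge\theta^2/3$. For $q\ge2$, comparison with DTD gives $H_t(q)=O(\theta^3)$. Restocking is thus strictly optimal when $q\le1$ and strictly suboptimal when $q\ge2$. By continuity, this remains true nearby. Part (i) follows, with $\alpha_t$ the expected number of failures at position $t$ and $\omega_t$ the probability of not restocking after it.

The vehicle arrives at each customer with residual capacity 3 or 2. Let $g_t$ be the probability that it is 2 at position $t$. Let $P_r(\lambda)$ be the probability that a Poisson variable of mean $\lambda$ is congruent to $r$ modulo 3. Put $\rho=P_0-P_1$, $A=P_1+e^{-\lambda}$ and $B=e^{-\lambda}-\rho$. Then $g_1=0$ and
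$$g_{t+1}=P_1(\lambda_t)+\rho(\lambda_t)g_t,\qquad \omega_t=A(\lambda_t)-B(\lambda_t)g_t .$$

From now on, evaluate everything at $\theta$. For small $\theta$, we have $0<\rho<1$ and $B>0$. Thus
$$g_t=g^*(1-\rho^{t-1}),\qquad\text{where}\quad g^*=\frac{P_1}{1-\rho}=\frac1{2+P_2/P_1}.$$
Since $g_t$ increases strictly with $t$, and $\alpha_t$ increases strictly with $g_t$, part (ii) holds.

For $j<t$, differentiating the recursion gives $\partial g_t/\partial\lambda_j=\rho^tE_j$, where
$$E_j=\rho^{-1-j}(P_1'+\rho'g_j)=\rho^{-1-j}(1-\rho)\,(g^*)'-\rho'g^*\rho^{-2}.$$
By the first expression, $E_j\to1$ as $\theta\to0$, so $E_j\ne0$. The analytic function $P_2/P_1$ equals $\theta/2+O(\theta^4)$, so $(g^*)'\ne0$. By the second expression, the $E_j$ are distinct.

Finally, $D_t=-B\rho^t/\omega_t$, and
$$\omega_t\rho^{-t}=(A-Bg^*)\rho^{-t}+Bg^*/\rho .$$
As $A-Bg^*=(1-g^*)A+g^*P_0>0$, the $D_t$ are distinct. ∎

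Part (iii) is what separates OR from DTD. The chance of restocking depends on the order of the earlier customers, and not merely on the set they form.

### 4.3 The factorial lower bound

**Theorem 1.** *Let $k\ge2$, $n=6k+1$ and $Q=3$. There are Poisson demands, with rational means of sum at most $Q$, for which every exact Bellman recursion under OR has size at least*
$$(k!)^3=n^{n/2-o(n)}.$$

*Proof.* Let $h=3k$. There are $h+1$ *anchors* $s_0,\dots,s_h$ and $h$ *free customers* $1,\dots,h$. Consider the $(k!)^3$ permutations $\sigma$ with $\sigma(a)\equiv a\pmod 3$ for all $a$, and the routes
$$r_\sigma=(s_0,\sigma(1),s_1,\sigma(2),\dots,\sigma(h),s_h).$$
We call position $2a$ *slot* $a$.

Fix a rational $\theta<3/n$ as in Proposition 4. The anchors have mean $\theta$, and free customer $i$ has mean $\theta+\eta x_i$. A small rational $\eta>0$ is chosen last. Define
$$Y_a(\sigma)=\sum_{b<a}E_{2b}\,x_{\sigma(b)}.$$
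By Proposition 4(iii), different prefixes $(\sigma(1),\dots,\sigma(a-1))$ give different linear forms in $x$. Choose a rational $x$ at which, for each $a$, all these forms take different values.

Let $v_\sigma$ be the linear form (2) of $r_\sigma$. Its coefficients on $p$ are negative on the $n-1$ edges of the route and zero elsewhere. These edge sets are distinct. A form strictly between two others would involve the union of their edges, so no three forms lie on a line.

Fix $\sigma\ne\tau$. It remains to find costs near $c^0$ at which $r_\sigma$ and $r_\tau$ are the only optimal routes.

*Step 1: restricting to hybrids.* Call $r_\upsilon$ a *hybrid* if $\upsilon(a)\in\{\sigma(a),\tau(a)\}$ for all $a$. Take $\eta=0$, so that all routes have the same cost at $c^0$.

Add a small $\varepsilon_1>0$ to $p_e$ for every edge $e$ of $r_\sigma$ or $r_\tau$. By (2), the optimal routes are now those using only these edges. They have the anchors at the odd positions.

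Next add $\varepsilon_2(h-a)$ to $f_{s_a}$, with $\varepsilon_2>0$ much smaller than $\varepsilon_1$. By Proposition 4(ii) and the rearrangement inequality, optimal routes visit the anchors in the order $s_0,\dots,s_h$. The customer in slot $a$ is then adjacent to both $s_{a-1}$ and $s_a$. By the congruence condition, it is $\sigma(a)$ or $\tau(a)$.

Call the resulting costs $c^1$. At $c^1$ and $\eta=0$, the optimal routes are exactly the hybrids. All hybrids have the same sequences $(f_t)$ and $(p_t)$. Hence, for some constants $C$ and $C_a$,
$$v_\upsilon(c^1)=C+\eta\sum_aC_ax_{\upsilon(a)}+O(\eta^2).$$

*Step 2: making a slot react to its prefix.* Let $\omega^0_t$ be the value of $\omega_t$ at $\eta=0$. For $i\in\{\sigma(a),\tau(a)\}$, make the changes
$$p_{s_{a-1}i}\ \leftarrow\ p_{s_{a-1}i}+\frac{y_{ai}}{\omega^0_{2a-1}},\qquad p_{is_a}\ \leftarrow\ p_{is_a}-\frac{y_{ai}+\eta z_{ai}}{\omega^0_{2a}} .$$
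The congruence condition ensures that different pairs $(a,i)$ modify different edges. If the $y_{ai}$ are small, then for any fixed $z_{ai}$ and all small $\eta$, every optimal route is still a hybrid.

By (2) and Proposition 4(iii), placing $i$ in slot $a$ of a hybrid $r_\upsilon$ changes its cost by
$$\eta\Big(y_{ai}\big[(D_{2a}-D_{2a-1})Y_a(\upsilon)+C'_ax_i\big]+z_{ai}\Big)+O(\eta^2),$$
where $C'_a$ is a constant. Since $D_{2a}\neq D_{2a-1}$, we can choose $y$ and $z$ so that every hybrid costs
$$C+\eta\sum_a\varphi_{a,\upsilon(a)}\big(Y_a(\upsilon)\big)+O(\eta^2),\tag{3}$$
for any prescribed affine functions $\varphi_{ai}$ with small enough slopes.

*Step 3: excluding the other hybrids.* Let $a_0$ be the first slot where $\sigma$ and $\tau$ differ. For each $a>a_0$ with $\sigma(a)\ne\tau(a)$, we have $Y_a(\sigma)\ne Y_a(\tau)$. For these slots, set
$$\varphi_{a,\sigma(a)}(Y)=W_a\frac{Y-Y_a(\sigma)}{Y_a(\tau)-Y_a(\sigma)},\qquad \varphi_{a,\tau(a)}(Y)=W_a\frac{Y-Y_a(\tau)}{Y_a(\sigma)-Y_a(\tau)},$$
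with small weights $W_a>0$. Set all other functions to zero. The sum in (3) then vanishes for $\sigma$ and for $\tau$.

Any other hybrid $\upsilon$ agrees with one of them, say $\sigma$, through slot $a_0$. Let $a$ be the first slot where it differs from $\sigma$. Then $\upsilon(a)=\tau(a)$ and $Y_a(\upsilon)=Y_a(\sigma)$. Its terms before slot $a$ vanish, and its term at slot $a$ equals $W_a$. If the weights decrease fast enough with $a$, this term dominates all later ones, and the sum is positive.

For small $\eta$, the routes $r_\sigma$ and $r_\tau$ are therefore cheaper than all others by $\Omega(\eta)$. Their own costs differ by $O(\eta^2)$. Changing $z_{a_0,\sigma(a_0)}$ by $O(\eta)$ makes them exactly equal and preserves this advantage. Near the resulting costs, the optimal value is $\min\{v_\sigma,v_\tau\}$.

There are finitely many pairs $(\sigma,\tau)$, so one $\eta$ works for all of them. Proposition 3 completes the proof. ∎

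Applying (1) to every route gives an exact recursion of size $O(n!\,nQ)$. For $Q=3$, the worst-case optimal size is thus $2^{\Theta(n\log n)}$.

## 5 Pricing under optimal restocking

This section shows that no change of algorithm can make OR pricing polynomial unless P = NP. Both reductions are from unweighted Max-Cut, which is NP-hard (Garey, Johnson and Stockmeyer, 1976). Each restocking decision will test one edge of the graph.

### 5.1 A common network

Take a graph with vertices $1,\dots,k$, and list both orientations of every edge as arcs $t=1,\dots,m$. Let $M_{tv}$ be $1$ if $v$ is the tail of $t$, $-1$ if it is the head, and $0$ otherwise. For $\sigma\in\{0,1\}^k$, the number of edges cut satisfies
$$\mathrm{cut}(\sigma)=\sum_t\max\{0,(M\sigma)_t\}=-\sum_t\min\{0,(M\sigma)_t\}.$$

The network consists of an initial path followed by $k$ blocks. Block $v$ contains two parallel paths of equal length, called options 0 and 1. A route traverses the initial path and one option of each block. Routes thus correspond to vectors $\sigma$, and each customer has a fixed position.

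The costs are determined by failure costs $f_i\ge0$, a cap $\bar p\ge0$, and numbers $p_1,\dots,p_m\ge0$. For customers $i,j$ at positions $t\le t'$, let $p_{ij}$ be the minimum of $\bar p$, $f_i$, $f_j$ and all $p_s$ with $t\le s<t'$ and $s\le m$.

These costs are always metric. The inequalities involving the depot follow from $0\le p_{ij}\le\min\{f_i,f_j\}$. For three customers, $p_{ij}\ge\min\{p_{il},p_{lj}\}$ gives
$$c_{il}+c_{lj}-c_{ij}=f_l-p_{il}-p_{lj}+p_{ij}\ge f_l-\max\{p_{il},p_{lj}\}\ge0.$$

### 5.2 Three demand distributions

**Theorem 2.** *Acyclic pricing under OR is strongly NP-hard with independent demands drawn from three distributions.*

*Proof.* Let $L=km^2$, $Q=2L+m$ and $r_t=L+m-t$. The demands are as follows.

- Each of the first $m$ customers has demand 0 with probability $1-\varepsilon$, and otherwise a uniform demand in $\{1,\dots,Q\}$.
- Customer $m+1$ ends the initial path. Its demand $X$ is uniform on the $mk$ distinct values $r_t+1-b(t,v)\in[1,L]$, where $b(t,v)=m((v-1)m+t)$.
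- Each option has $m^2$ customers with demand 1. We number their positions $b=1,\dots,L$, so that $b(t,v)$ lies in block $v$.

For $\varepsilon\le1/Q$, every route has expected demand at most $Q$.

Let $\bar p=1$, $\Delta=1/(L+1)$ and $\kappa=\Delta/(2mk)$. The initial path has failure costs 1. A unit customer at position $b$ has failure cost $1-b\Delta$, except that we add $\kappa M_{tv}$ at position $b(t,v)$ of option 1. On a given route, call these costs $F_b$, and put $F_0=1$ and $F_b=0$ for $b>L$.

The costs $F_b$ decrease along the route, so the restocking cost before position $b$ is $F_b$. Hence all routes have the same planned length. The last $L+1$ customers can cause at most one failure, and restocking among them never helps. If the vehicle proceeds to customer $m+1$ with residual capacity $q$, its remaining recourse cost is therefore
$$W(q)=\mathbb E\,F_{\max\{0,\,q-X+1\}},\qquad\text{with}\quad W(Q)=0.$$

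Let $W^0$ be this function for $\sigma=0$, and set $p_t=W^0(r_t)$. The function $W^0$ is nonincreasing, so $p_1\le\dots\le p_m$. The value $X=r_t+1-b(t,1)$ shows that $W^0$ drops by at least $\Delta/(mk)$ on each side of $r_t$. Since $|W-W^0|\le\kappa$, we have $W(q)>p_t$ for $q<r_t$ and $W(q)<p_t$ for $q>r_t$.

At $q=r_t$, the possible indices $q-X+1$ are $b(t',v)+t'-t$. Such an index is a multiple of $m$ only if $t'=t$. Consequently,
$$W(r_t)-p_t=\frac{\kappa}{mk}(M\sigma)_t.$$

If none of the first $m$ demands is positive, no recourse is needed. If only demand $t$ is positive and it leaves residual capacity $q$, every policy pays at least $\min\{p_t,W(q)\}$ in expectation. Deciding immediately after the first positive demand attains this cost. The remaining cases have probability $O(m^2\varepsilon^2)$ and cost $O(m)$ under that rule. The recourse cost is thus
$$\frac\varepsilon Q\sum_{t=1}^m\sum_{q=0}^{Q-1}\min\{p_t,W(q)\}+O(m^3\varepsilon^2).$$

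The inner sum equals
$$(r_t+1)p_t+\sum_{r_t<q<Q}W(q)+\min\{0,W(r_t)-p_t\}.$$
Each $W(q)$ is affine in $\sigma$, so prices on the first customer of each option 1 cancel the middle term up to a constant. The objective becomes
$$\text{constant}-\frac{\varepsilon\kappa}{mkQ}\,\mathrm{cut}(\sigma)+O(m^3\varepsilon^2).$$
A polynomially large integer $1/\varepsilon$ makes the error less than a quarter of the coefficient of the cut. All data are polynomially bounded and have a polynomially bounded common denominator. ∎

### 5.3 Identical Poisson demands

**Theorem 3.** *Acyclic pricing under OR is NP-hard when every demand is Poisson with mean 1 and $Q$ is written in unary.*

*Proof.* Give the initial path and each option $m$ customers. In this proof, $n=(k+1)m$ is the number of customers on a route, and we assume that it is large. Let $Q=n^3$ and $r_t=m-t$. Write $S_j$ for the total demand of $j$ consecutive customers.

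*Step 1: creating ties.* Start with all failure costs equal to 1 and with $\bar p=1-e^{-n}/2$. For $t=m,\dots,1$, use (1) to define
$$p_t=H_t(r_t)-H_t(Q).$$
By Proposition 2, $0<p_t<\bar p$. The two terms of the minimum in (1) are equal in the *tie states* $(t,r_t)$, $t\le m$. In every other state they differ by at least $\gamma$.

For $Z\subseteq\{1,\dots,m\}$, let $\Pi_Z$ be the policy that restocks after position $t\le m$ when $q<r_t$, or when $q=r_t$ and $t\in Z$. It never restocks after a later position. All these policies are optimal.

Now change the failure cost at each position $b>m$ to $1+u_b$, where $\|u\|_\infty\le\gamma/(4n)$, and keep the restocking costs fixed. The expected number of failures per customer is at most 1. Each $H_t(q)$ therefore moves by at most $\gamma/4$, and some $\Pi_Z$ remains optimal.

Let $G_{tb}$ be the difference between two expected numbers of failures at position $b$ under $\Pi_\emptyset$. The first is for a vehicle leaving position $t$ with residual capacity $r_t$, and the second is for one leaving with $Q$. Restocking in tie state $t$, and then following $\Pi_\emptyset$, changes the cost-to-go by $-(Gu)_t$.

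Let $w_t(Z)$ be the probability that $\Pi_Z$ meets this tie state. Telescoping the cost-to-go of $\Pi_\emptyset$ along a trajectory of $\Pi_Z$ shows that the optimal recourse cost is
$$R_0+\sum_{b>m}\alpha_bu_b-\max_Z\sum_{t\in Z}w_t(Z)(Gu)_t.\tag{4}$$
Here $R_0$ is its value at $u=0$, and $\alpha_b$ is the expected number of failures at $b$ under $\Pi_\emptyset$.

*Step 2: the probabilities $w_t(Z)$ barely depend on $Z$.* Let $w_t=\mathbb P(S_t=Q-r_t)$, where the sum runs over the first $t$ customers. A vehicle returns to the depot only after delivering more than $Q-m$ units. This has two consequences.

- If $S_t=Q-r_t$ and $\xi_t\ge m$, no return has occurred, and the tie state is met.
- If the tie state is met and $S_t\ne Q-r_t$, then $S_t\ge2Q-2m$.

Given $S_t$, the demand $\xi_t$ is binomial with success probability $1/t$. Also, $\mathbb P(S_t\ge j)\le t^j/j!$. Therefore
$$\left|\frac{w_t(Z)}{w_t}-1\right|\le mQ^m\Big(1-\frac1m\Big)^{Q-2m}+e^m\Big(\frac m{Q-m}\Big)^{Q-2m}\le\frac1{4m}.\tag{5}$$

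*Step 3: each block controls all the ties.* We show that the $m\times m$ submatrix of $G$ whose columns are the positions of one block is invertible.

Let $G^0_{tb}$ be the probability that, after leaving position $t$ with residual capacity $r_t$, the first return of $\Pi_\emptyset$ to the depot is a failure at $b$. Every other failure counted in $G_{tb}$ requires $S_n>Q$. Hence
$$|G_{tb}-G^0_{tb}|\le\mathbb E[S_n\mathbf 1_{S_n>Q}]\le n^{Q+1}/Q!\le2^{-Q}.$$

Put $j=b-m$. A vehicle leaving position $m$ with residual capacity $r$ first fails at $b$ with probability
$$\mathbb P(S_{j-1}\le r<S_j)=e^{-j}\sum_{i=0}^r\frac{e(j-1)^i-j^i}{i!}.$$
The sum is a polynomial in $j$ of degree $r$, with leading coefficient $(e-1)/r!$.

A vehicle that starts from $(t,r_t)$ and makes no return leaves position $m$ with some $r\le r_t$. It does so with $r=r_t$ exactly when all intervening demands vanish. Thus $e^jG^0_{tb}$ is a polynomial in $j$ of degree $m-t$, with leading coefficient $e^{-(m-t)}(e-1)/(m-t)!$.

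These degrees are $0,\dots,m-1$. The determinant of a block of $G^0$ is therefore, up to sign, the product of the factors $e^{-j}$, the leading coefficients, and a Vandermonde determinant of distinct integers. Its absolute value is at least $e^{-nm}(e^mm!)^{-m}$. The entries of $G^0$ lie in $[0,1]$, so the inverse of the block has norm $2^{O(n^2\log n)}$. Since $Q=n^3$, the corresponding block of $G$ is invertible and obeys the same bound.

*Step 4: encoding the graph.* For each $v$, let $u^v$ be the vector supported on block $v$ with
$$(Gu^v)_t=\varepsilon M_{tv}/w_t\qquad(t=1,\dots,m).$$
Since $w_t\ge e^{-m}/Q!$, some $\varepsilon=2^{-\mathrm{poly}(n)}$ ensures that $\|u^v\|_\infty\le\gamma/(4n)$.

Option 0 keeps failure costs 1 and has zero prices. Option 1 of block $v$ has failure costs $1+u^v_b$ and prices $(1+\alpha_b)u^v_b$. These prices cancel the change in planned length and the linear term in (4). By (4) and (5), the objective of route $\sigma$ is within $\varepsilon/4$ of
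$$\text{constant}-\varepsilon\,\mathrm{cut}(\sigma).$$

All the data can be computed to polynomially many bits in polynomial time, using (1) and the bound of Step 3. Rounding them at a precision much finer than $\varepsilon/n$ preserves the gap, and the costs remain metric by Section 5.1. ∎

Both theorems remain true if all depot arcs are allowed. Adding a large constant to every price forces a route to visit a customer at every position.

## 6 Re-optimization

This section classifies the RE policy. In the reduction, the residual capacity plays the role of the universal player.

**Theorem 4.** *The single-vehicle problem under RE is PSPACE-complete, even when every demand is Poisson with mean 1 and $Q=10n$.*

*Proof.* The recursion of Proposition 1 has depth $O(n)$. It can be evaluated depth first to the required precision in polynomial space. We prove hardness in four steps.

*Step 1: the formula.* Evaluating a quantified 3-CNF formula is PSPACE-complete (Stockmeyer and Meyer, 1973). Let $x_1,\dots,x_k$ be its variables, in order of quantification. We rewrite it using clauses that require *exactly one* true literal, as in Schaefer (1978). All new variables are existential and innermost.

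Add the clauses $(\bar x_j,y_j)$ and $(x_j,y'_j)$, and replace $x_j$ by $y_j$ in the original clauses. Then replace each disjunction $\ell_1\vee\ell_2\vee\ell_3$ by the clauses
$$(\bar\ell_1,z_1,z_2),\qquad(\ell_2,z_2,z_3),\qquad(\bar\ell_3,z_3,z_4),$$
with fresh variables. The truth value is unchanged, and each of $x_j$ and $\bar x_j$ now occurs exactly once.

*Step 2: the graph.* We adapt the exclusive-or gadget of Garey, Johnson and Tarjan (1976). Each occurrence of a literal has a *token*, made of three vertices $a,b,c$ with arcs $a\leftrightarrow b\leftrightarrow c$.

A chain of junction vertices defines successive stages. There is one stage per variable, in order of quantification, followed by one stage per clause. Each stage has several branches from one junction to the next.

- A variable stage has one branch per truth value. The branch passes through the tokens of all occurrences that this value falsifies, entering each at $a$ and leaving at $c$.
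- A clause stage has one branch per occurrence in the clause. The branch enters its token at $c$ and leaves at $a$.

A Hamiltonian path must traverse each token as $a,b,c$ or as $c,b,a$. It therefore completes every branch that it enters. The variable stages cover the false occurrences, and each clause stage covers exactly one more token. Hamiltonian paths thus correspond to satisfying assignments.

Replace every vertex by an undirected path of three vertices, called in, middle and out. Replace every arc by an edge from an out-vertex to an in-vertex (Karp, 1972). The resulting graph $\Gamma$ has $n$ vertices, two of which have degree one: a start $s$ and an end $s'$. Its Hamiltonian paths from $s$ correspond to those of the directed graph.

Each branch of an $x_j$ stage or of a clause stage has exactly one token. On any Hamiltonian path from $s$, the value of $x_j$ is therefore chosen on leaving a fixed position $t_j$. The positions in the clause stages are also fixed, by counting from the end.

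For each universal $x_j$, *mark* the in-vertex of $a$ in the token of $\bar x_j$. If $x_j$ is true, this vertex has position $t_j+1$. Otherwise it has position $t_j+l_j$, for a fixed $l_j\ge10$.

*Step 3: the costs.* The customers are the vertices of $\Gamma$. Set
$$\varepsilon_1=\frac{3^{-n}}{20n},\qquad\varepsilon_2=\frac{\varepsilon_1}{2n},\qquad\varepsilon_3=\frac{\varepsilon_2}{2n\,Q!}.$$
Let $u_s=\varepsilon_2$, let $u_i=\varepsilon_3$ at marked vertices, and let $u_i=0$ elsewhere. Define metric costs by
$$c_{0i}=\frac{1+u_i}2,\qquad c_{ij}=\frac{u_i+u_j}2+\begin{cases}\varepsilon_1&\text{if }ij\text{ is an edge of }\Gamma,\\2\varepsilon_1&\text{otherwise.}\end{cases}$$

If all three parameters were zero, the order of visit would be irrelevant. By Proposition 2, a preventive restock would then lose at least $e^{-n}$ in any state. The parameters add between $0$ and $5n\varepsilon_1<e^{-n}$ to any expected cost-to-go. Hence an optimal policy never restocks preventively.

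Under any policy, the demands taken in order of visit are independent Poisson variables. Without restocking, they alone determine the number $\Psi_t$ of failures at position $t$. If $i_t$ is the customer at that position, the expected cost is
$$C+\mathbb E\Big[\varepsilon_1\cdot\#\{\text{moves along non-edges}\}+\sum_tu_{i_t}\Psi_t\Big],$$
where $C$ does not depend on the policy. From any state, the remaining part of the last sum has expectation at most $n\varepsilon_2<\varepsilon_1$. So if $\Gamma$ has a Hamiltonian path, an optimal policy follows one for every realization of the demands.

Let $\alpha(q,l)$ be the expected number of failures at the $l$-th next customer, starting from residual capacity $q$. We need three estimates. First,
$$\alpha(Q,l)=\sum_{i\ge1}\int_{l-1}^l\frac{e^{-x}x^{iQ}}{(iQ)!}\,dx.$$
Every integrand increases on $[0,Q]$, which is the fact behind the Poisson monotonicity result of Parada et al. (2022). The term $i=1$ gives
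$$\alpha(Q,n)-\alpha(Q,1)\ge(e^{-2}2^Q-e^{-1})/Q!\ge1/Q!.\tag{6}$$

Second, $\alpha(0,l)=\alpha(Q,l)+e^{-(l-1)}(1-e^{-1})$, and $\alpha(Q,l)\le l/Q\le1/10$. Third,
$$\alpha(l-1,l)\ge(1-e^{-1})\,\mathbb P(S_{l-1}=l-1)\ge\frac1{5\sqrt l},\qquad\alpha(l-1,1)\le\frac1{(l-1)!}.$$
For $10\le l\le n$, it follows that
$$\alpha(0,1)-\alpha(0,l)\ge\frac1{10n},\qquad\alpha(l-1,l)-\alpha(l-1,1)\ge\frac1{10n}.\tag{7}$$

*Step 4: the game.* Let $q_j$ be the residual capacity after position $t_j$, and define
$$K=C+\varepsilon_2\alpha(Q,1)+\varepsilon_3\sum_{j\text{ universal}}\mathbb E\min\{\alpha(q_j,1),\alpha(q_j,l_j)\}.$$
A policy that follows Hamiltonian paths from $s$ pays $\varepsilon_3\alpha(q_j,1)$ in conditional expectation for setting $x_j$ true, and $\varepsilon_3\alpha(q_j,l_j)$ for setting it false. Its cost is $K$ plus its expected loss from choosing the more expensive value.

Suppose that the formula is true. The vehicle can give each universal variable its cheaper value, and choose the existential variables by a winning strategy. This policy costs $K$.

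Suppose that the formula is false. If $\Gamma$ has no Hamiltonian path, the cost is at least $C+\varepsilon_1\ge K+\varepsilon_3$. If the optimal policy starts at $s'$, its cost is at least $K+\varepsilon_3$ by (6). Otherwise, fix a deterministic optimal policy starting at $s$, and a winning strategy for the universal player.

Let all demands be zero except at the universal positions $t_j$. At each of these, choose the demand in $\{1,\dots,Q\}$ so that $q_j=l_j-1$ if the universal strategy calls for true, and $q_j=0$ if it calls for false. By (7), the value called for is cheaper by at least $\varepsilon_3/(10n)$.

The policy always produces a satisfying assignment, so it must disobey at least once. The history leading to that decision has probability at least $(eQ!)^{-n}$. Its cost therefore exceeds $K$ by at least $\varepsilon_3(eQ!)^{-n}/(10n)$.

This gap is $2^{-\mathrm{poly}(n)}$, and $K$ can be computed to that precision in polynomial time. ∎

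Under DTD or OR, a route is a certificate whose cost can be checked in polynomial time. Unless NP = PSPACE, RE has no such certificates. In particular, it then has no exact mixed-integer linear formulation that can be written down in polynomial time.

## 7 Conclusion

This paper shows that the three classical recourse policies differ in computational complexity, even for Poisson demands under the expected capacity constraints. Optimal restocking makes future costs depend on the order of past customers. As a result, exact Bellman recursions need factorial size, and pricing is NP-hard without any elementarity constraint. Re-optimization restores a single-exponential recursion but is PSPACE-complete. The detour-to-depot policy has none of these three difficulties.

These are worst-case results about exact optimization. Theorem 1 concerns recursions whose structure does not depend on the travel costs, so it does not bound branch-and-bound methods. Theorems 2 to 4 apply to all algorithms, but only Theorem 2 has an inverse-polynomial gap. The Poisson constructions rely on very small cost differences. It would be useful to know how fast Poisson pricing can be solved to inverse-polynomial accuracy, and whether the exponent $n/2$ in Theorem 1 can be raised to $n$.
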